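\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Sobolev Training\\ of Physics Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics Informed Neural Networks (PINNs) solve a differential equation by minimizing its residual. Son, Jang, Han, and Hwang showed that suitable Sobolev losses force convergence in $L^2$, $H^1$, and $H^2$, uniformly in time, for the heat equation and the viscous Burgers equation. Their proof for Burgers' equation uses a separate nonlinear energy estimate for each norm. We show that only the $L^2$ estimate is needed: the other two follow from it by the product rule and an identity for functions of one real variable. We also derive their $L^2$ and $H^1$ results for the kinetic Fokker--Planck equation from a single lemma, under fewer hypotheses.
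\end{abstract}

\section{Introduction}
A PINN \cite{RPK} is trained without access to the solution that it should approximate. The method therefore relies on theorems stating that a small loss implies a small error. Son, Jang, Han, and Hwang \cite{SJHH} brought Sobolev Training \cite{Cz} to this setting and proved such theorems in Sobolev norms.

Their main result \cite[Theorem 4.1]{SJHH} concerns the heat equation and Burgers' equation on an interval. For the heat equation, they quote parabolic regularity theory. For Burgers' equation, they test the equation of the error $w$ against $w$ and $w_{xx}$, then differentiate it in time and test against $w_t$. This produces eighteen terms and three applications of Gr\"onwall's inequality. A companion result \cite[Theorem 4.2]{SJHH} treats the Fokker--Planck equation by further energy estimates.

Our starting point is that the error solves a heat equation in which the whole nonlinearity is the derivative of one flux, $N=uw+w^2/2$. To bound $w$ in $H^1$ or $H^2$, the heat equation requires only \emph{first} derivatives of $N$. For $H^1$, these are controlled by the $L^2$ estimate, up to a factor that can be absorbed. For $H^2$, they are controlled outright by the $H^1$ estimate.

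This paper contributes the following. 1) We prove \cite[Theorem 4.1]{SJHH} for both equations at once, with one nonlinear energy estimate of two terms and one use of Gr\"onwall's inequality. The linear estimates are proved here as well. 2) The resulting bounds hold for losses of any size and are polynomial in the loss. 3) We reduce \cite[Theorem 4.2]{SJHH} to one lemma, which also accounts for two boundary terms that the original argument does not control.

\section{Related works}
Bounding the $L^2$ error of a PINN by an energy estimate is standard. Mishra and Molinaro \cite{MM} do so for viscous conservation laws, and Hwang, Jang, Jo, and Lee \cite{HJJL} for the Fokker--Planck equation. Step 1 in subsection \ref{sec:burgers} is this argument, which also appears in \cite{SJHH}. Akram, Gautam, Verma, and Mohan \cite{AGVM} obtain error estimates for Burgers' equation in two and three dimensions.

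For linear problems, M\"uller and Zeinhofer \cite{MZ} and Zeinhofer, Masri, and Mardal \cite{ZMM} deduce Sobolev error bounds from regularity theory and explain the role of exact boundary values. The linear estimates in Lemma \ref{lem:heat} are classical; compare \cite[Section 7.1]{Evans}. Treating convection as a source term is likewise familiar from the regularity theory of the Navier--Stokes equations \cite{Temam}. For PINNs, Quang, Mai, and Dieu \cite{QMD} treat nonlinear remainders as sources in a parabolic control problem, assuming that the network is already uniformly close to the solution. We need no such assumption.

For the Fokker--Planck equation, we borrow two devices. One is a weight containing the normal component of the velocity, which comes from kinetic trace theory \cite{Mischler,CGMM}. The other is Stampacchia's truncation method for maximum principles.

\section{Loss Functions}
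We take the losses in the form used in the proofs of \cite{SJHH}; see Remark 7.2 and Theorems 7.4, 7.6, and 7.8 there. Throughout, $u$ is the exact solution, $u_{nn}$ is any smooth function on the closed computational domain, and
\[
w=u_{nn}-u,\qquad g=w|_{t=0}.
\]

Let $\Omega=(0,\ell)$, $Q=(0,T)\times\Omega$, and $\nu>0$. The heat equation ($\kappa=0$) and Burgers' equation ($\kappa=1$) read
\begin{equation}\label{eq:pde}
u_t+\kappa uu_x-\nu u_{xx}=0\ \text{ in }Q,\qquad u|_{t=0}=u_0,\qquad u|_{\partial\Omega}=0.
\end{equation}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ and $\|\cdot\|_Q$ for the norms of $L^\infty(\Omega)$ and $L^2(Q)$. With the residual $f=\partial_tu_{nn}+\kappa u_{nn}\partial_xu_{nn}-\nu\partial_x^2u_{nn}$, the losses are
\[
\mathcal L^{(0)}=\|f\|_Q^2+\|g\|^2,\qquad
\mathcal L^{(1)}=\|f\|_Q^2+\|g\|_{H^1}^2,\qquad
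\mathcal L^{(2)}=\|f\|_Q^2+\|f_t\|_Q^2+\|g\|_{H^2}^2.
\]
As in \cite[subsections 7.1 and 7.2]{SJHH}, the Dirichlet condition is built into $u_{nn}$, so the boundary loss is zero.

For the Fokker--Planck equation, fix $q,V>0$ and $\beta\in\mathbb R$, and set
\[
Pz=z_t+vz_x-\beta(vz)_v-qz_{vv},\qquad D=(0,1)\times(-V,V),\qquad [z]=z|_{x=1}-z|_{x=0}.
\]
Here periodicity is only penalized. With $f=Pu_{nn}$ and $k=0,1$, the losses are
\begin{equation}\label{eq:lossFP}
\mathcal L^{(k;FP)}=\int_0^T\|f\|_{H^k(D)}^2\,dt+\|g\|_{H^k(D)}^2
+\sum_{|\alpha|\le k}\int_0^T\!\!\int_{-V}^V[\partial_{x,v}^\alpha u_{nn}]^2\,dv\,dt .
\end{equation}

\section{Theoretical Results}\label{sec:results}
This section states the two convergence theorems of \cite{SJHH} in quantitative form. Section \ref{sec:proofs} contains the proofs.

\subsection{The heat equation and Burgers' equation}
As in \cite{SJHH}, a strong solution of \eqref{eq:pde} is a solution in the space
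\[
X=L^2(0,T;H^2\cap H_0^1)\cap H^1(0,T;L^2)\subset C([0,T];H_0^1).
\]

\begin{theorem}\label{thm:HB}
Let $u$ be a strong solution of \eqref{eq:pde}. There is a constant $C=C(\nu,\ell,T,u)$ such that every smooth $u_{nn}$ vanishing on $[0,T]\times\partial\Omega$ satisfies, with $\delta_k=(\mathcal L^{(k)})^{1/2}$,
\begin{align*}
\max_{0\le t\le T}\|u(t)-u_{nn}(t)\|_{L^2(\Omega)}&\le C\delta_0,\\
\max_{0\le t\le T}\|u(t)-u_{nn}(t)\|_{H_0^1(\Omega)}&\le C(\delta_1+\delta_1^3),\\
\esssup_{0\le t\le T}\|u(t)-u_{nn}(t)\|_{H^2(\Omega)}&\le C(\delta_2+\delta_2^6).
\end{align*}
In particular, each error tends to zero with the corresponding loss.
\end{theorem}

\subsection{The Fokker--Planck equation}
\begin{theorem}\label{thm:FP}
Let $u\in C^{1,1,2}_{t,x,v}([0,T]\times[0,1]\times\mathbb R)$ satisfy $Pu=0$ and $[u]=0$. Let $k\in\{0,1\}$ and $\epsilon>0$, and let $u_{nn}$ be smooth with
\begin{equation}\label{eq:cutoff}
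\sup_{0\le t\le T}\|\partial_{x,v}^\alpha w(t,\cdot,\pm V)\|_{L^2(0,1)}\le\epsilon\qquad\text{for }|\alpha|\le k.
\end{equation}
Then, with $C=C(\beta,q,V,T)$,
\[
\sup_{0\le t\le T}\|u(t)-u_{nn}(t)\|_{H^k(D)}^2\le C\big(\mathcal L^{(k;FP)}+\epsilon^2\big).
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:cutoff} is part of assumption (7.50) in \cite{SJHH}. The rest of (7.50) and the pointwise bounds (7.51) are not needed. The $H^1(D)$ norm dominates the norm of $H^1(0,1;L^2(-V,V))$ used in \cite[Theorem 4.2]{SJHH}. The estimates of \cite{SJHH} contain a term of order $\epsilon$ where we have $\epsilon^2$. In both papers, convergence must be understood as the loss and $\epsilon$ tend to zero; see Example \ref{ex:cutoff}.
\end{remark}

\begin{remark}
The boundary loss displayed in \cite[subsection 7.3.1]{SJHH} contains only derivatives of order exactly one. That variant is covered too. Indeed,
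\[
[w](t,v)=\int_0^1w_x(t,x,V)\,dx-\int_v^V[w_v](t,v')\,dv',
\]
so under (7.50) the term $\alpha=0$ of \eqref{eq:lossFP} is at most a constant times the sum of $\epsilon^2$ and that boundary loss.
\end{remark}

\section{Examples}
Three examples, each with $u=0$, show why the statements of \cite{SJHH} have to be read with the conventions of their proofs, as we have done. They are not used in section \ref{sec:proofs}.

\begin{example}[The Dirichlet condition]
Let $\theta=n^{-1/2}e^{\nu n^2(t-T)-nx}$. The travelling wave $u_{nn}=2\nu n\theta/(1+\kappa\theta)$ has zero residual. As $n\to\infty$, its initial value tends to zero in $H^2$, and its squared $L^2$ norm on $[0,T]\times\partial\Omega$ is at most $4\nu/n$. Yet $\|u_{nn}(T)\|^2\ge\nu^2(1-e^{-2n\ell})/2$. Thus all three conclusions of Theorem \ref{thm:HB} fail if the boundary values are merely penalized in $L^2$.
\end{example}

\begin{example}[The time derivative in $\mathcal L^{(2)}$]
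Read literally, formula (3.4) of \cite{SJHH} differentiates the scalar function $\|f(t)\|^2$, whereas the proofs there use $f_t$. The literal version is too weak. Let $\kappa=0$, $e_n=\sqrt{2/\ell}\sin(n\pi x/\ell)$, and $\lambda_1=\nu\pi^2/\ell^2$. Choose smooth $a_1,\dots,a_J\ge0$ with $\sum_ja_j^2=1$ and $a_j(t)=1$ for $4^{-j}T\le T-t\le2\cdot4^{-j}T$. Let $u_{nn}$ solve the heat equation with zero data and source $f=J^{-1/2}\sum_ja_je_{2^j}$. Then $\|f(t)\|^2\equiv1/J$, while Duhamel's formula gives $\nu\|w_{xx}(T)\|\ge e^{-\lambda_1T}-e^{-2\lambda_1T}$ for every $J$.
\end{example}

\begin{example}[The velocity cutoff]\label{ex:cutoff}
Let $U(t,v)$ be the solution of $PU=0$ given by the Gaussian fundamental solution, with a nonzero initial value $U_0\ge0$ in $C_c^\infty(V,\infty)$. Then $U>0$ for $t>0$. For fixed $\epsilon$ and small $\eta>0$, the function $u_{nn}=\eta U$ satisfies (7.50) and (7.51) of \cite{SJHH}. It has zero loss and nonzero error.
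\end{example}

\section{Discussion and Conclusion}
For Burgers' equation, convergence under the Sobolev losses is a consequence of convergence under the ordinary $L^2$ loss. The cancellation in the convection term is used once, at the $L^2$ level. After that, only the size of the first derivatives of the flux matters. For the Fokker--Planck equation, one $L^2$ bound applies to the error and to each of its first derivatives in $x$ and $v$. As in \cite{SJHH}, the results concern continuous losses and do not address quadrature error or the speed of training.

\section{Proofs for the Theorems in Section \ref{sec:results}}\label{sec:proofs}
We write $A\lesssim B$ for $A\le CB$, where $C$ has the dependence stated in the theorem being proved.

\subsection{The heat equation}
For $z\in X$, put
\begin{gather*}
|z|_0=\max_t\|z\|+\|z_x\|_Q,\qquad
|z|_1=\max_t\|z_x\|+\|z_t\|_Q+\|z_{xx}\|_Q,\\
|z|_2=\esssup_t\big(\|z_t\|+\|z_{xx}\|\big).
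\end{gather*}
If $\phi\in H_0^1$, then $\phi(x)^2=\int_0^x\phi\phi_x-\int_x^\ell\phi\phi_x$. Together with Poincar\'e's inequality, this gives
\begin{equation}\label{eq:sup}
\|\phi\|_\infty\le\|\phi\|^{1/2}\|\phi_x\|^{1/2}\lesssim\|\phi_x\|.
\end{equation}
If also $\phi\in H^2$, then $\|\phi_x\|^2=-(\phi,\phi_{xx})$ gives $\|\phi\|_{H^2}\lesssim\|\phi_{xx}\|$. For Theorem \ref{thm:HB}, it therefore suffices to bound $|w|_0$, $|w|_1$, and $|w|_2$.

\begin{lemma}\label{lem:heat}
Let $z\in X$ solve $z_t-\nu z_{xx}=r_x$, where $r\in C([0,T];H^1)$ and $r_t\in L^2(Q)$. Then
\begin{align}
|z|_1&\lesssim\|z_x(0)\|+\|r_x\|_Q,\label{eq:lin1}\\
|z|_2&\lesssim\|z_{xx}(0)\|+\max_t\|r_x\|+\|r_t\|_Q\qquad\text{if }z(0)\in H^2.\label{eq:lin2}
\end{align}
\end{lemma}

\begin{proof}
For $y\in H^1(0,T)$ and $\lambda>0$, expanding the square on the right shows that
\begin{equation}\label{eq:square}
\lambda y(t)^2+\int_0^t\big((y')^2+\lambda^2y^2\big)=\lambda y(0)^2+\int_0^t(y'+\lambda y)^2.
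\end{equation}
For $n\ge1$, let $k_n=n\pi/\ell$, $e_n=\sqrt{2/\ell}\sin k_nx$, and $c_n=\sqrt{2/\ell}\cos k_nx$. The coefficient $z_n=(z,e_n)\in H^1(0,T)$ satisfies
\begin{equation}\label{eq:mode}
z_n'+\nu k_n^2z_n=(r_x,e_n)=-k_n(r,c_n).
\end{equation}
Take $\lambda=\nu k_n^2$ and $y=z_n$ in \eqref{eq:square}, and sum over $n$. By Parseval's identity,
\[
\nu\|z_x(t)\|^2+\int_0^t\big(\|z_t\|^2+\nu^2\|z_{xx}\|^2\big)=\nu\|z_x(0)\|^2+\int_0^t\|r_x\|^2,
\]
which proves \eqref{eq:lin1}.

By \eqref{eq:mode}, $z_n'$ also lies in $H^1(0,T)$, and $z_n'(0)=(r_x(0)+\nu z_{xx}(0),e_n)$ if $z(0)\in H^2$. Take $y=z_n'$ in \eqref{eq:square}, drop the integral on the left, and divide by $\lambda$:
\[
z_n'(t)^2\le z_n'(0)^2+\nu^{-1}\int_0^T(r_t,c_n)^2.
\]
Since the $c_n$ are orthonormal, summation gives $\|z_t(t)\|^2\le\|r_x(0)+\nu z_{xx}(0)\|^2+\nu^{-1}\|r_t\|_Q^2$ for almost every $t$. Now \eqref{eq:lin2} follows from $\nu z_{xx}=z_t-r_x$.
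\end{proof}

\subsection{Burgers' equation}\label{sec:burgers}
The following proof includes the heat equation as the case $\kappa=0$.

\begin{proof}[Proof of Theorem \ref{thm:HB}]
The error $w\in X$ satisfies
\begin{equation}\label{eq:error}
w_t-\nu w_{xx}=f-N_x,\qquad N=\kappa\big(uw+\tfrac12w^2\big).
\end{equation}
For $\partial=\partial_x$ or $\partial_t$, the product rule gives $\partial N=\kappa\big(w\,\partial u+(u+w)\,\partial w\big)$. Since $u$ is bounded by \eqref{eq:sup},
\begin{equation}\label{eq:product}
\|\partial N\|\lesssim\|w\|_\infty\|\partial u\|+(1+\|w\|_\infty)\|\partial w\|.
\end{equation}
Thus $N_t\in L^2(Q)$. Also $N\in C([0,T];H^1)$, because $H^1(\Omega)$ is an algebra. Hence Lemma \ref{lem:heat} applies to $w$ with $r=\int_0^xf-N$.

\medskip\noindent\emph{Step 1: the $L^2$ bound.}
Test \eqref{eq:error} against $w$. As $(w^2,w_x)=0$,
\[
\frac12\frac{d}{dt}\|w\|^2+\nu\|w_x\|^2=(f,w)+\kappa(uw,w_x)\lesssim(\|f\|+\|w\|)\|w_x\|.
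\]
Young's inequality gives $\frac{d}{dt}\|w\|^2+\nu\|w_x\|^2\lesssim\|f\|^2+\|w\|^2$, and Gr\"onwall's inequality gives $|w|_0\lesssim\delta_0$.

\medskip\noindent\emph{Step 2: from $L^2$ to $H^1$.}
By \eqref{eq:product}, \eqref{eq:sup}, and $\|u_x\|\le|u|_1$, we have $\|N_x\|\lesssim\big(1+|w|_0^{1/2}|w|_1^{1/2}\big)\|w_x\|$ at every time. So \eqref{eq:lin1} yields
\[
|w|_1\lesssim\delta_1+\|N_x\|_Q\lesssim\delta_1+|w|_0+|w|_0^{3/2}|w|_1^{1/2}.
\]
Since $|w|_1$ is finite, Young's inequality gives $|w|_1\lesssim\delta_1+|w|_0+|w|_0^3\lesssim\delta_1+\delta_1^3$.

\medskip\noindent\emph{Step 3: from $H^1$ to $H^2$.}
We may assume $\delta_2<\infty$, so that $g\in H^2$. By \eqref{eq:product} and $\|w\|_\infty\lesssim|w|_1$,
\[
\max_t\|N_x\|+\|N_t\|_Q\lesssim|w|_1+|w|_1^2.
\]
Moreover, $\max_t\|f\|\le T^{-1/2}\|f\|_Q+T^{1/2}\|f_t\|_Q$ and $\|\int_0^xf_t\|_Q\le\ell\|f_t\|_Q$. So \eqref{eq:lin2} yields
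\[
|w|_2\lesssim\delta_2+|w|_1+|w|_1^2\lesssim\delta_2+\delta_2^6.\qedhere
\]
\end{proof}

\begin{remark}
The norms $|w|_k$ also control every quantity in the auxiliary Theorem 7.4 of \cite{SJHH}, except $\|w_{xxx}\|_Q$. That quantity is not part of \cite[Theorem 4.1]{SJHH}, and the loss does not bound it: for $u=0$ and $u_{nn}=n^{-5/2}e_n$, we have $\mathcal L^{(2)}\to0$ and $\|w_{xxx}\|_Q\to\infty$.
\end{remark}

\subsection{The Fokker--Planck equation}
The unweighted energy method of \cite{SJHH} meets two boundary terms that its hypotheses do not directly control. The first is $v[w^2]=v[w](w|_{x=1}+w|_{x=0})$, where only the factor $[w]$ is penalized. The second is the trace of $w_xw_{xv}$ at $v=\pm V$, which appears in the estimate for $w_x$. In the next lemma, a weight handles the first and a truncation avoids the second. We write $\|\cdot\|_D$ for the norm of $L^2(D)$.

\begin{lemma}\label{lem:FP}
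Let $z$ be continuous on $[0,T]\times\overline D$ and smooth on $(0,T)\times\overline D$. Suppose that $\epsilon>0$ and $\|z(t,\cdot,\pm V)\|_{L^2(0,1)}\le\epsilon$ for all $t$. Then
\[
\max_t\|z\|_D^2\lesssim\|z(0)\|_D^2+\int_0^T\|Pz\|_D^2\,dt+\int_0^T\!\!\int_{-V}^V[z]^2\,dv\,dt+\epsilon^2.
\]
\end{lemma}

\begin{proof}
Let $\rho=2V+(2x-1)v$, so that $V\le\rho\le3V$ on $D$. With $z_i=z|_{x=i}$,
\begin{equation}\label{eq:flux}
v[\rho z^2]=(vz_1+V[z])^2+(vz_0+V[z])^2-2V^2[z]^2\ge-2V^2[z]^2.
\end{equation}
Let $P_0=P+\beta=\partial_t+v\partial_x-\beta v\partial_v-q\partial_v^2$. The product rule and Young's inequality give
\[
P_0(\rho z^2)=2\rho z\,Pz+(P_0\rho+2\beta\rho)z^2-4q\rho_vzz_v-2q\rho z_v^2\le\rho(Pz)^2+\lambda\rho z^2
\]
for some $\lambda=\lambda(\beta,q,V)\ge0$. Integrate in $x$ and use \eqref{eq:flux}. The function $s(t,v)=e^{-\lambda t}\int_0^1\rho z^2\,dx$ then satisfies
\begin{equation}\label{eq:s}
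s_t-\beta vs_v-qs_{vv}\le R:=3V\int_0^1(Pz)^2\,dx+2V^2[z]^2,
\end{equation}
and $s(t,\pm V)\le M:=3V\epsilon^2$.

Choose a smooth convex $\Phi$ on $[0,\infty)$ with $\Phi=0$ on $[0,M]$ and $\Phi'=1$ on $[2M,\infty)$. Then $0\le\Phi'\le1$ and $y-2M\le\Phi(y)\le y$. Multiply \eqref{eq:s} by $\Phi'(s)$ and integrate by parts in $v$. Since $\Phi(s)=\Phi'(s)=0$ at $v=\pm V$, no boundary terms appear:
\[
\frac{d}{dt}\int_{-V}^V\Phi(s)\,dv+\beta\int_{-V}^V\Phi(s)\,dv+q\int_{-V}^V\Phi''(s)s_v^2\,dv\le\int_{-V}^VR\,dv.
\]
Drop the third term, multiply by $e^{\beta t}$, and integrate in time. This proves the lemma, because
\[
Ve^{-\lambda T}\|z(t)\|_D^2\le\int_{-V}^Vs(t,v)\,dv
\le4VM+e^{|\beta|T}\Big(3V\|z(0)\|_D^2+\int_0^T\!\!\int_{-V}^VR\,dv\,dt\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FP}]
As in \cite{SJHH}, we differentiate the equation. This requires no extra hypothesis. The fields $\partial_v$ and $\partial_t+v\partial_x-\beta v\partial_v$, together with their commutator, span $\mathbb R^3$. By H\"ormander's theorem \cite[Theorem 1.1]{Hor}, every distributional solution of $Pu=0$ on an open set is therefore smooth. This applies to the periodic extension of $u$ on $(0,T)\times\mathbb R^2$. We obtain
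\[
Pw=f,\qquad Pw_x=f_x,\qquad P(e^{-\beta t}w_v)=e^{-\beta t}(f_v-w_x),
\]
and $[\partial^\alpha w]=[\partial^\alpha u_{nn}]$. Lemma \ref{lem:FP} with $z=w$ proves the case $k=0$. For $k=1$, apply it also to $z=w_x$, and then to $z=e^{-\beta t}w_v$ with $e^{|\beta|T}\epsilon$ in place of $\epsilon$. The source term $w_x$ in the last application is bounded by the preceding one. Adding the three estimates completes the proof.
\end{proof}

\end{document}
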